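# A Short Convergence Proof for the Broadcast Adaptive Subgradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Cavalcante, Rogers, Jennings, and Yamada for networks of agents that alternate Polyak steps on time-varying convex functions with random linear mixing. Suppose that the functions have a common minimizer and that the step sizes stay away from two. Suppose also that the mixing matrices fix consensus vectors, are nonexpansive in conditional mean square, and contract disagreement at bounded intervals. One telescoping inequality shows that the local steps are square summable in expectation, and summable if the set of common minimizers has an interior point. One recursion passes either property on to the disagreement. The first property gives mean square consensus. The second gives a trajectory of finite expected length, and hence almost sure convergence without martingale theory. Under the remaining assumptions of the original theorem, we also recover asymptotic minimization and the characterization of the limit. One clause, the almost sure convergence of the distances to common minimizers, is proved with the matrix conditions holding given the whole past, as the original proof tacitly assumes. An example shows that this clause is false if they hold only given the current iterate.**

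***Index Terms*—Adaptive projected subgradient method, consensus, Fejér monotonicity, finite length, gossip algorithms.**

## I. Introduction

In distributed estimation, the cost function of an agent often changes with every new measurement, and the links between agents are often random. The broadcast adaptive subgradient method of Cavalcante, Rogers, Jennings, and Yamada [1] handles both effects. Each agent takes a step of Polyak's type [2], [3] on its current function, and the estimates are then mixed by a random matrix. The main result, [1, Theorem 2], gives conditions for five properties: monotone approximation, asymptotic minimization, mean square consensus, almost sure convergence, and a characterization of the limit.

The proof in [1] starts from a four-part theorem on stochastic quasi-Fejér sequences. Consensus then requires a Mertens-type lemma on weighted sums and a separate claim controlling cross terms. Convergence requires a study of accumulation points, followed by Fatou's lemma. The limit is located by contradiction, with a subsequence construction and a geometric fact imported from [3].

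Later studies have extended the method to noisy links [4], to over-the-air communication with diminishing consensus steps [5], and, for a single agent, to bounded perturbations [6]. We know of no later proof of the theorem itself. The general stochastic quasi-Fejér result in [7, Prop. 2.3] does not give it directly. Its convergence criteria ask for accumulation points in the target set, whereas here the limit need not minimize all the functions.

Our proof uses the interior point assumed in [1] at the start of the argument instead of at the end. A ball of common minimizers adds, to the usual descent inequality, a term that is *linear* in the length of the local step. The steps are therefore summable in expectation. The recursion that proves consensus, read in $L^1$ instead of $L^2$, shows that the disagreement is summable too. The iterates move only because of steps and disagreement, so they travel a finite distance and converge. None of the auxiliary results listed above is needed.

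The ingredients have classical precedents. For deterministic Fejér monotone sequences, finite length under an interior point assumption goes back to Raik [8]; see also [9, Prop. 5.10] and the extensions in [10, Sec. 4]. Those results need monotonicity along each path, which random mixing can destroy. We therefore apply the idea to the local steps only and control the mixing separately. Treating local steps as perturbations of a linear consensus iteration is standard [11]. The convex combination that locates the limit is that of [11, Lemma 2], in the tradition of [12], and it is a direct form of [3, Claim 2].

One clause of [1, Theorem 2] needs a correction. The hypotheses there condition on the current iterate, but the supermartingale theorem used in the proof conditions on the whole past. We prove every conclusion under the weaker, stated conditioning, except the convergence of the distances in part 2). That clause we prove under conditioning on the past, and we show that it is false under the stated conditioning.

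Section II fixes the notation and the model. Section III states two lemmas and the theorem. Section IV gives the counterexample. The lemmas and the theorem are proved in the appendices.

## II. Preliminaries

### A. Basic Tools

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $d(h,S)$ for the distance from a point to a set, and $B(u,\rho)$ for a closed ball, with $B(u,0)=\{u\}$. For a random vector $w$ and $p\in\{1,2\}$, put $|w|_p:=(E\|w\|^p)^{1/p}$. Relations between random variables hold almost surely (a.s.).

A vector $g$ is a *subgradient* of a convex function $\Theta$ at $h$ if $\Theta(z)\ge\Theta(h)+\langle g,z-h\rangle$ for all $z$. By monotone convergence, nonnegative random variables with summable expectations are a.s. summable, and so they tend to zero. Apart from the inequalities of Jensen and Minkowski, we use one further textbook result, and only for the clause on distances.

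*Fact 1 (Doob [13, Ch. 11]):* A nonnegative supermartingale converges a.s. to a finite limit.

### B. Problem Formulation

At time $i=0,1,\ldots$, agent $k\in\{1,\ldots,N\}$ holds a given convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with infimum $\Theta_k^\star[i]$. Denote its closed convex set of minimizers by $\Upsilon_k[i]$, and put

$$\Upsilon[i]:=\bigcap_k\Upsilon_k[i],\qquad \Upsilon:=\bigcap_i\Upsilon[i].$$

For $u\in\mathbb R^M$, let $\bar u\in\mathbb R^{MN}$ consist of $N$ copies of $u$. Let $J$ be the orthogonal projection onto the consensus subspace $\{\bar u: u\in\mathbb R^M\}$, and let $Q:=I-J$.

Agent $k$ has an estimate $h_k[i]$, a subgradient $g_k[i]$ of $\Theta_k[i]$ at $h_k[i]$, and a step size $\mu_k[i]\in(0,2)$. Its step is

$$s_k[i]:=\mu_k[i]\,\frac{\Theta_k[i](h_k[i])-\Theta_k^\star[i]}{\|g_k[i]\|^2}\,g_k[i],\tag{1}$$

with $s_k[i]:=0$ if $g_k[i]=0$. Stack the estimates into $\psi[i]$ and the steps into $s[i]$. Starting from a deterministic $\psi[0]$, the method of [1] is

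$$\psi[i+1]=P[i]\,(\psi[i]-s[i]),\tag{2}$$

where $P[i]$ is a random matrix. We call $Q\psi[i]$ the *disagreement*.

Let $\mathcal F_i$ be a $\sigma$-field with respect to which $\psi[i]$ and all $g_k[i]$ and $\mu_k[i]$ are measurable. The $\mathcal F_i$ need not be nested. The statement in [1] corresponds to $\mathcal F_i=\sigma(\psi[i])$. We assume throughout that, for every $i$,

$$P[i]J=J,\qquad \big\|E[P[i]^TP[i]\mid\mathcal F_i]\big\|_2\le1.\tag{3}$$

*Definition 1 (Mixing time):* For a fixed $\epsilon\in(0,1]$, an index $i$ is a *mixing time* if

$$\big\|E[P[i]^TQP[i]\mid\mathcal F_i]\big\|_2\le1-\epsilon.\tag{4}$$

Conditions (3) and (4) are those of an $\epsilon$-random consensus matrix [1, Definition 5]. The sparsity pattern also required there plays no role in the analysis.

If $w$ is $\mathcal F_i$-measurable, it can be taken out of the conditional expectations, so (3) gives

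$$E[\|P[i]w\|^2\mid\mathcal F_i]\le\|w\|^2.\tag{5}$$

Likewise, (4) gives $E[\|QP[i]w\|^2\mid\mathcal F_i]\le\theta^2\|w\|^2$, where $\theta:=\sqrt{1-\epsilon}<1$. By the conditional Jensen inequality, for $p\in\{1,2\}$,

$$|P[i]w|_p\le|w|_p\ \text{ at all times},\qquad |QP[i]w|_p\le\theta\,|w|_p\ \text{ at mixing times}.\tag{6}$$

## III. Analysis of the Algorithm

We divide the remaining assumptions of [1] into four groups.

- **(A1)** $\Upsilon\neq\emptyset$, and $\mu_k[i]\le2-\epsilon_2$ for some constant $\epsilon_2>0$.
- **(A2)** $\Theta_k^\star[i]=\Theta_k^\star$ does not depend on $i$, and $\mu_k[i]\ge\epsilon_1$ and $\|g_k[i]\|\le\mathcal M$ for some constants $\epsilon_1,\mathcal M>0$.
- **(A3)** For some $T\ge1$, any $T$ consecutive indices include a mixing time.
- **(A4)** $\Upsilon$ has an interior point $\tilde u$.

The first lemma controls the steps. The second passes that control on to the disagreement.

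*Lemma 1:* If $\rho\ge0$ and $B(u,\rho)\subset\Upsilon[i]$, then

$$E[\|\psi[i+1]-\bar u\|^2\mid\mathcal F_i]\le\|\psi[i]-\bar u\|^2-\sum_k\Big(\frac{2-\mu_k[i]}{\mu_k[i]}\|s_k[i]\|^2+2\rho\|s_k[i]\|\Big).\tag{7}$$

Consequently, if (A1) holds and $B(u,\rho)\subset\Upsilon$, then

$$\frac{\epsilon_2}{2}\sum_{i}E\|s[i]\|^2+2\rho\sum_iE\|s[i]\|\le\|\psi[0]-\bar u\|^2.\tag{8}$$

*Proof:* See Appendix I. ∎

*Lemma 2:* Assume (A3), and let $p\in\{1,2\}$. If $\sum_iE\|s[i]\|^p<\infty$, then $\sum_iE\|Q\psi[i]\|^p<\infty$.

*Proof:* See Appendix I. ∎

*Theorem 1:* The sequence generated by (1) and (2), with matrices satisfying (3), has the following properties.

1) *(Mean square monotone approximation):* For every $i$ and every $u\in\Upsilon[i]$,
$$E\|\psi[i+1]-\bar u\|^2\le E\|\psi[i]-\bar u\|^2.$$

2) *(Asymptotic minimization):* Under (A1) and (A2), $\Theta_k[i](h_k[i])\to\Theta_k^\star$ a.s. for every $k$. If also $\mathcal F_0\subset\mathcal F_1\subset\cdots$, then, with probability one, $\|\psi[i]-\bar u\|^2$ converges for all $u\in\Upsilon$.

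3) *(Consensus):* Under (A1) and (A3), $\sum_iE\|Q\psi[i]\|^2<\infty$. In particular, $Q\psi[i]\to0$ in mean square and a.s.

4) *(Almost sure convergence):* Under (A1), (A3), and (A4),
$$E\sum_i\|\psi[i+1]-\psi[i]\|<\infty,$$
and the estimates $h_k[i]$ of all agents converge a.s. to the same random vector $\hat h$.

5) *(Characterization of the limit):* Assume (A1)–(A4). Consider the outcomes with the following property: for all $\eta,r>0$ there is $\xi>0$ such that, for every $i$,
$$\sum_kd(h_k[i],\Upsilon_k[i])>\eta\ \text{ and }\ \sum_k\|\tilde u-h_k[i]\|\le r\quad\Longrightarrow\quad\sum_k\big(\Theta_k[i](h_k[i])-\Theta_k^\star\big)\ge\xi.\tag{9}$$
For almost every such outcome, $\hat h$ belongs to the closure of $\liminf_i\Upsilon[i]:=\bigcup_n\bigcap_{i\ge n}\Upsilon[i]$.

*Proof:* See Appendix II. ∎

*Remark 1 (On Theorem 1):*

1) *(Conditioning)* The choice $\mathcal F_i=\sigma(\psi[i])$ gives every claim of [1, Theorem 2] except the convergence of the distances in part 2). The choice $\mathcal F_i=\sigma(\psi[0],\ldots,\psi[i])$, which the proof in [1] requires, gives all of them. The two choices impose the same conditions on $P[i]$ when it is independent of $\psi[0],\ldots,\psi[i]$.

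2) *(Interior point)* In place of (A4), [1] assumes that $\{\bar u:u\in\Upsilon\}$ does not lie in a hyperplane. For $N\ge2$ this must mean a hyperplane of the consensus subspace, since otherwise it never holds. Because $\Upsilon$ is convex, the assumption is then equivalent to (A4), which is how part 5) of [1, Theorem 2] uses it.

3) *(By-products)* Parts 3) and 4) do not need (A2), and almost sure consensus does not need (A4). These facts and the two summability statements are not part of [1, Theorem 2].

## IV. Role of the Conditioning

### A. A Network With Two Agents

Take $N=2$, $M=1$, a complete graph, $\Theta_k[i]\equiv0$, and $\mu_k[i]=1$. Then (A1) and (A2) hold, and $s[i]=0$. Given positive random variables $X_0=1,X_1,X_2,\ldots$, set

$$\psi[0]:=\tfrac1{\sqrt2}(1,-1)^T,\qquad P[i]:=J+\sqrt{X_{i+1}/X_i}\;Q.$$

Then $\psi[i]=\sqrt{X_i}\,\psi[0]$, so $\sigma(\psi[i])=\sigma(X_i)$. The squared distance from $\psi[i]$ to the common minimizer $0$ is $X_i$. Since $P[i]J=J$ and $P[i]^TP[i]=J+(X_{i+1}/X_i)Q$, condition (3) holds exactly when

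$$E[X_{i+1}\mid\mathcal F_i]\le X_i.\tag{10}$$

For nested $\mathcal F_i$, the clause on distances thus contains the convergence of every positive supermartingale started at one. This explains why Fact 1 is used for it.

### B. A Nonconvergent Example

It is well known that conditioning on a single earlier term does not make a sequence a martingale [14]. We need such a sequence that also diverges.

*Proposition 1:* There is an instance with $\mathcal F_i=\sigma(\psi[i])$ that satisfies (3), (A1), (A2), and $0\in\Upsilon$, and in which $\|\psi[i]\|^2$ diverges for every outcome.

*Proof:* Let $U$ be uniform on $[0,2\pi)$. Put $X_0:=1$ and, for $i\ge1$,

$$V_i:=U+\sum_{j=1}^i\frac1j,\qquad r_i:=\frac12\prod_{j>i}\cos\frac1j,\qquad X_i:=1+r_i\cos V_i.$$

Because $\sum_j j^{-2}<\infty$, we have $0<r_i\le1/2$ and $r_i\to1/2$. In particular, $X_i>0$.

Each $V_i$ is uniform modulo $2\pi$. Hence $E[X_1]=X_0$, and $E[\sin V_i\mid\cos V_i]=0$ by symmetry. For $i\ge1$, the addition formula for the cosine gives

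$$E[X_{i+1}\mid X_i]=1+r_{i+1}\cos\Big(\frac1{i+1}\Big)\cos V_i=X_i,$$

so (10) holds. However, $V_i\to\infty$ with increments tending to zero. Therefore $\liminf_iX_i=1/2$ and $\limsup_iX_i=3/2$ for every value of $U$. ∎

## V. Conclusion

Under the assumptions of [1], the convergence of the broadcast adaptive subgradient method reduces to a descent inequality and a recursion for the disagreement. Read in $L^2$, they give consensus. Read in $L^1$, with an interior point, they give finite expected length and almost sure convergence. Martingale theory enters only in the clause on distances, which is also the only clause that needs conditioning on the past.

## Appendix I: Proofs of Lemmas 1 and 2

*(Proof of Lemma 1):* Fix an agent and drop the indices $k$ and $i$. If $s\ne0$, then $s=tg$ with $t>0$, and $t(\Theta(h)-\Theta^\star)=\|s\|^2/\mu$ by (1). The point $z:=u+\rho s/\|s\|$ minimizes $\Theta$, so the subgradient inequality gives

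$$\langle s,h-u\rangle-\rho\|s\|=t\langle g,h-z\rangle\ge t(\Theta(h)-\Theta^\star)=\|s\|^2/\mu.$$

Expanding the square, we obtain

$$\|h-s-u\|^2\le\|h-u\|^2-\frac{2-\mu}{\mu}\|s\|^2-2\rho\|s\|,$$

which also holds if $s=0$. Sum this over the agents. Since $\psi[i+1]-\bar u=P[i](\psi[i]-s[i]-\bar u)$, inequality (5) yields (7).

For (8), take expectations in (7) and sum over $i$, using $(2-\mu_k[i])/\mu_k[i]\ge\epsilon_2/2$ and $\sum_k\|s_k[i]\|\ge\|s[i]\|$. ∎

*(Proof of Lemma 2):* Since $P[i]J=J$, we can write (2) as

$$\psi[i+1]=J\psi[i]+P[i]\,(Q\psi[i]-s[i]).\tag{11}$$

Put $a_i:=|Q\psi[i]|_p$ and $b_i:=|s[i]|_p$. Multiply (11) by $Q$ and apply (6). This gives $a_{i+1}\le a_i+b_i$ at all times, and $a_{i+1}\le\theta(a_i+b_i)$ at mixing times. Thus every $a_i$ is finite and, by (A3),

$$a_{i+T}\le\theta a_i+b_i+\cdots+b_{i+T-1}.$$

Let $A_n:=(\sum_{i<n}a_i^p)^{1/p}$ and $\beta:=(\sum_ib_i^p)^{1/p}<\infty$. By Minkowski's inequality,

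$$A_n\le A_T+\Big(\sum_{i<n}a_{i+T}^p\Big)^{1/p}\le A_T+\theta A_n+T\beta.$$

Hence $A_n\le(A_T+T\beta)/(1-\theta)$ for every $n$. ∎

## Appendix II: Proof of Theorem 1

*(Proof of Part 1):* Take expectations in (7) with $\rho=0$.

*(Proof of Part 2):* By (8) with $\rho=0$, we have $s[i]\to0$ a.s. By (1) and (A2),

$$0\le\Theta_k[i](h_k[i])-\Theta_k^\star=\frac{\|g_k[i]\|\,\|s_k[i]\|}{\mu_k[i]}\le\frac{\mathcal M}{\epsilon_1}\|s[i]\|\to0.$$

The equality also holds when $g_k[i]=0$, because $h_k[i]$ is then a minimizer.

If the $\mathcal F_i$ are nested, (7) makes $\|\psi[i]-\bar u\|^2$ a nonnegative supermartingale for each $u\in\Upsilon$. Apply Fact 1 to finitely many points of $\Upsilon$ that span its affine hull. Since $\|\psi[i]-\bar u\|^2-\|\bar u\|^2$ is affine in $u$, convergence at these points implies convergence at every $u\in\Upsilon$.

*(Proof of Part 3):* Combine (8) with $\rho=0$ and Lemma 2 with $p=2$.

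*(Proof of Part 4):* Choose $\rho>0$ with $B(\tilde u,\rho)\subset\Upsilon$. By (8) and Lemma 2 with $p=1$, both $E\|s[i]\|$ and $E\|Q\psi[i]\|$ are summable. Subtract $\psi[i]$ from (11) and apply (6):

$$E\|\psi[i+1]-\psi[i]\|=E\big\|P[i](Q\psi[i]-s[i])-Q\psi[i]\big\|\le2E\|Q\psi[i]\|+E\|s[i]\|.$$

The right-hand side is summable. Hence $\sum_i\|\psi[i+1]-\psi[i]\|$ is finite a.s., and $\psi[i]$ converges a.s. By part 3), the limit is a consensus vector.

*(Proof of Part 5):* Fix an outcome for which (9) holds, $h_k[i]\to\hat h$, and $\Theta_k[i](h_k[i])\to\Theta_k^\star$ for all $k$. Choose $r>0$ with $\sum_k\|\tilde u-h_k[i]\|\le r$ for all $i$. The last inequality in (9) holds for only finitely many $i$. Hence, for each $\eta>0$, so does the first. It follows that $d(h_k[i],\Upsilon_k[i])\to0$, and so there are points $q_k[i]\in\Upsilon_k[i]$ with $q_k[i]\to\hat h$.

For fixed $t\in(0,1)$, write

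$$(1-t)\hat h+t\tilde u=(1-t)\,q_k[i]+t\Big(\tilde u+\frac{1-t}{t}\big(\hat h-q_k[i]\big)\Big).$$

The point in large parentheses tends to the interior point $\tilde u$, so it lies in $\Upsilon\subset\Upsilon_k[i]$ for all $k$ and all large $i$. By convexity, $(1-t)\hat h+t\tilde u\in\Upsilon[i]$ for all large $i$, that is, this point belongs to $\liminf_i\Upsilon[i]$. Letting $t\downarrow0$ proves the claim. ∎
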